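# The Metric Ramsey Theorem Fails for Directed Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every undirected metric on $n$ points has a subset of $n^{1-\epsilon}$ points that embeds into an ultrametric, and hence into a combination of cuts, with distortion $O(1/\epsilon)$. We show that directed metrics have no such theorem, with any positive exponent. For every constant $D$ we construct an $n$-point directed metric in which every subset that embeds into a combination of directed cuts with distortion $D$ has at most $2^{O(\log^{2/3} n)}$ points. The bound remains $n^{o(1)}$ for $D=o(\log n/(\log\log n)^2)$. In the other direction, every directed metric has a subset of $2^{\Omega(\sqrt{\log n})}$ points that embeds into a directed ultrametric with absolute constant distortion. So for every sufficiently large constant distortion the guaranteed subset size is $2^{(\log n)^{\Theta(1)}}$, with an exponent between $1/2$ and $2/3$. For arbitrary $D$ we prove an upper bound of $\tilde O(D^{11/4}n^{3/4})$.

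**Keywords:** directed metric, metric Ramsey theory, directed sparsest cut, flow-cut gap

## 1. INTRODUCTION

Rounding the linear program for sparsest cut amounts to approximating a metric by a combination of cuts. For undirected graphs this costs a factor $O(\log n)$, by the work of Leighton and Rao [18], Bourgain [7], and Linial, London and Rabinovich [19]. For directed graphs the cost is polynomial. Cheriyan, Karloff and Rabani [10] and Gupta [14] bounded the directed flow-cut gap by about $n^{1/2}$. Agarwal, Alon and Charikar [1] lowered this to $\tilde O(n^{11/23})$, and Bodwin and Samborska [6] recently reached $n^{1/3+o(1)}$. Chuzhoy and Khanna [11] proved a lower bound of $\tilde\Omega(n^{1/7})$. As pointed out in [1], we know much less about the directed metrics produced by these linear programs than about undirected ones. Their embeddings were studied by Charikar, Makarychev and Makarychev [9] and by Mémoli, Sidiropoulos and Sridhar [21]. Good embeddings are known for planar and bounded treewidth digraphs [2, 17, 21].

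When a whole metric does not embed well, one asks for a large part of it that does. This is the metric Ramsey problem, introduced by Bourgain, Figiel and Milman [8] as a nonlinear form of Dvoretzky's theorem. Following work of Bartal, Bollobás and Mendel [3], Bartal, Linial, Mendel and Naor [4] and Mendel and Naor [22] showed that every undirected metric has $n^{1-\epsilon}$ points that embed into an ultrametric with distortion $O(1/\epsilon)$. This theorem yields distance oracles and lower bounds for online problems. A directed version would say that the polynomial flow-cut gap disappears on a large subset of the points. The gap of [11] concerns the whole vertex set and does not decide this question. We know of no earlier work on it.

We show that the directed answer is of a different order. Let $R(n,D)$ be the largest $t$ such that every $n$-point directed metric has $t$ points that embed into a combination of directed cuts with distortion $D$. For every sufficiently large constant $D$ we prove
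$$2^{\Omega(\log^{1/2} n)}\ \le\ R(n,D)\ \le\ 2^{O(\log^{2/3} n)}$$
(Theorems 7.1 and 3.1). The upper bound stays subpolynomial for $D=o(\log n/(\log\log n)^2)$. This is close to the distortion at which *all* points of an undirected metric embed. The upper bound also applies to directed $\ell_1$ and to directed ultrametrics, while the lower bound is achieved by a directed ultrametric. For larger distortion we prove $R(n,D)=\tilde O(D^{11/4}n^{3/4})$ (Theorem 8.1). In particular, some directed metric has distortion above $n^{1/12}$ on every subset of more than $\tilde O(n^{47/48})$ points. We do not close the gap between the exponents $1/2$ and $2/3$, and our results do not change the known bounds on the worst-case flow-cut gap.

## 2. PRELIMINARIES

A *directed semimetric* on a finite set $V$ is a function $d:V\times V\to[0,\infty)$ with $d(v,v)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. It is a *directed metric* if $d(u,v)>0$ for $u\ne v$. Shortest path distances in a digraph with positive edge lengths, truncated at any positive value, form a directed metric. We write $\log$ for the logarithm in base 2.

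### 2.1 Definitions

DEFINITION 2.1. *A cut is a directed semimetric $\delta$ with values in $\{0,1\}$. It separates the ordered pair $(u,v)$ if $\delta(u,v)=1$.*

The pairs that a cut does not separate form a transitive relation. Cuts are exactly the non-reachability relations obtained by deleting edges from a complete digraph. This is the notion of cut used in directed multicut and directed sparsest cut.

DEFINITION 2.2. *For $U\subseteq V$, the distortion $c(U)$ is the least $D$ for which some nonnegative combination $\rho$ of cuts on $U$ satisfies $\rho\le d\le D\rho$ on $U\times U$.*

Distortion is unchanged by scaling $d$, and it cannot increase when we pass to a subset. By LP duality, $c(U)$ is the largest ratio, over all capacities and demands on $U$, between the sparsest cut and the value of $d$ as a fractional solution. We will not need this fact.

DEFINITION 2.3. *A directed ultrametric is a directed semimetric with $\rho(u,w)\le\max\{\rho(u,v),\rho(v,w)\}$.*

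For such a $\rho$, the indicator of $\rho>r$ is a cut for every $r\ge0$. Integrating over $r$ shows that $\rho$ is a combination of cuts. The same is true of the directed $\ell_1$ distance $\sum_i\max\{v_i-u_i,0\}$.

### 2.2 Random Cuts

Our upper bounds use small distortion only through the following standard rounding.

LEMMA 2.4. *Let $c(U)\le D$ and $\theta>0$. There is a random cut $\delta$ on $U$ such that for all $u,v\in U$,*
$$\Pr[\delta(u,v)=1]\le\theta\, d(u,v),\qquad \Pr[\delta(u,v)=0]\le e^{-\theta d(u,v)/D}.$$

PROOF. Let $\rho=\sum_i\lambda_i\delta_i$ be as in Definition 2.2. Select each $\delta_i$ independently with probability $1-e^{-\theta\lambda_i}$. Let $\delta$ be the pointwise maximum of the selected cuts, or zero if none is selected. Then $\delta$ is a cut and $\Pr[\delta(u,v)=0]=e^{-\theta\rho(u,v)}$. Both bounds follow. □

### 2.3 The Undirected Theorem

We first record what the undirected theory gives for a directed metric.

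THEOREM 2.5 ([4, 22]). *There is an absolute constant $\alpha\ge1$ such that every symmetric metric $M$ on $n$ points has a subset of at least $\sqrt n$ points carrying an ultrametric $\sigma$ with $M\le\sigma\le\alpha M$.*

Fix an integer $p$ with $2^p>12\alpha$. Given a directed metric $d$, let $M(u,v)=\max\{d(u,v),d(v,u)\}$. This is a symmetric metric. The next lemma uses a pruning argument from [4].

LEMMA 2.6. *There are a set $V'\subseteq V$ of at least $n^{1/(2p)}$ points and an integer $r$ with the following property. Call the numbers $2^{r+pi}$, $i\in\mathbb Z$, scales. For every scale $\Delta$, no value of $M$ on $V'$ lies in $(\Delta,6\Delta]$.*

PROOF. Apply Theorem 2.5 and round the positive values of $\sigma$ up to powers of two. The result is an ultrametric with $M\le\sigma\le2\alpha M$. For a subset $W$ of its points, let $n_r(W)$ be the largest size of a subset of $W$ in which all distinct pairs have $\log\sigma\equiv r\pmod p$.

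We claim that $\prod_{r=0}^{p-1}n_r(W)\ge|W|$. This is clear for a single point. Otherwise $W$ splits into smaller parts $W_1,W_2,\dots$ such that all distances between parts equal the diameter. For the residue $r$ of the diameter, $n_r(W)\ge\sum_i n_r(W_i)$. For every other residue, $n_r(W)\ge\max_i n_r(W_i)$. Thus $\prod_r n_r(W)\ge\sum_i\prod_r n_r(W_i)$, and the claim follows by induction.

Some residue $r$ therefore gives a set $V'$ of the required size. Every positive value of $M$ on $V'$ lies in $[\Delta/(2\alpha),\Delta]$ for a scale $\Delta$. Since $2^p>12\alpha$, it exceeds six times the preceding scale. □

This lemma controls only the larger of the two distances between a pair of points. The obstruction that we construct lies in the smaller one.

## 3. THE CONSTRUCTION

Fix $D\ge2$. Let $L$ be the least positive integer such that the numbers
$$h=5L+2,\qquad k=\lceil32\ln(h+1)\rceil,\qquad K=2^k$$
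satisfy
$$L\ge64D\ln(1024K^3).\tag{1}$$
Then $L=O(D\log D)$ and $k=O(\log D)$. Three more positive integers $N,Q,J$ will be chosen in Section 5.4, subject to
$$K\le N\le Q,\qquad Q\ge2^{12}K^4.\tag{2}$$
Put $m=Q^h$ and $z=m/Q$.

Marcus, Spielman and Srivastava [20] showed that bipartite Ramanujan multigraphs exist for every degree at least 3 and every even number of vertices. Let $X$ be one of degree $Q^4$, with both sides identified with $[m]$. Its nontrivial eigenvalues are at most $2Q^2$ in absolute value. By the expander mixing lemma, a set $A$ on the left and a set $B$ on the right satisfy
$$\Big|\,e_X(A,B)-\frac{Q^4|A||B|}{m}\Big|\le2Q^2\sqrt{|A||B|}.\tag{3}$$
Edges are always counted with multiplicity.

**Construction** *Nested-Expanders*

1. Let $V=[N]^J$.
2. Give each $v\in V$ independent uniformly random colors $\chi_1(v),\dots,\chi_J(v)\in[m]$.
3. **for** each pair $u<v$ in lexicographic order
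4. &emsp;Let $j$ be the first coordinate in which $u$ and $v$ differ.
5. &emsp;**if** $X$ joins $\chi_j(u)$ on the left to $\chi_j(v)$ on the right
6. &emsp;&emsp;**then** add an edge $u\to v$ of *level* $j$ and length $L^j$.
7. Let $d$ be the shortest path distance, truncated at $L^{J+1}$.

**Remark:** Strings with a longer common prefix are joined by *longer* edges. A symmetric metric could not sustain this, because a path could leave a subtree by a short edge and return by another. Here no path returns.

The following theorem is proved in Section 5.4.

THEOREM 3.1. *For all $n\ge2$ and $D\ge2$,*
$$R(n,D)\le2^{O\left(D^{1/3}(\log D\,\log n)^{2/3}\right)}.$$

## 4. ANALYZING SUBSETS

### 4.1 Key Ideas in the Proof

View $V$ as the leaves of an $N$-ary tree of depth $J$, and let $U$ be a subset of small distortion. Each internal node carries an acyclic expander whose layers are the children of the node. We show that this expander has large distortion on any set that contains a $1/Q$ fraction of the colors in $K$ of its layers. At each node, therefore, $U$ must either use few children or use few colors in most of the children.

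Using few children at every node leaves only about $K^J$ points. Using few colors is expensive. Inside a child that contains at least $m$ points of $U$, it confines those points to a $1/Q$ fraction of the colors. Different levels have independent colors, so these costs multiply. A typical point of $U$ can pay them at only about $\log n/\log Q$ levels, and each such level gains a factor of at most $N$. We take $K\ll N\ll Q$ and balance the terms.

### 4.2 Structural Definitions

A *block of depth $j$* is the set of strings with a given prefix of length $j$. For $j<J$, it has $N$ *children* of depth $j+1$.

DEFINITION 4.1. *Let $U\subseteq V$ and let $B$ be a block of depth $j\ge1$. We call $B$ rich if $\chi_j$ takes at least $z$ values on $U\cap B$. A block that is not rich is poor if $|U\cap B|\ge m$, and small otherwise.*

DEFINITION 4.2. *The digraph $\Gamma$ has vertex set $[N]\times[m]$. The sets $\{i\}\times[m]$ are its layers. For all $i<i'$ it contains a copy of $X$ directed from layer $i$ to layer $i'$. An ordered pair of vertices is far if $\Gamma$ has no path of at most $L$ edges from the first to the second.*

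LEMMA 4.3. *Let $B$ be a block of depth $j-1$, and map it to $\Gamma$ by $\psi(v)=(v_j,\chi_j(v))$. Let $u,v\in B$. If $\psi(u)\to\psi(v)$ is an edge, then $d(u,v)\le L^j$. If $(\psi(u),\psi(v))$ is far, then $d(u,v)\ge L^{j+1}$.*

PROOF. The first claim is line 6 of the construction. For the second, note that edges increase the lexicographic order and that $B$ is an interval of this order. So every path from $u$ to $v$ stays in $B$ and uses only edges of level at least $j$. If it uses a higher level, its length is at least $L^{j+1}$. Otherwise $\psi$ maps it to a path of $\Gamma$, so it has more than $L$ edges, each of length $L^j$. The truncation value is also at least $L^{j+1}$. □

## 5. THE COUNTING SCHEME

### 5.1 Intuition

We bound $|U|$ by describing a typical point of $U$ through the blocks that contain it. A rich block is cheap to specify, because its parent has few rich children. A poor block is expensive to specify, but a typical point lies in few poor blocks. Once we reach a small block, we name the point directly.

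### 5.2 Poor Blocks

Let $P=3\log|V|/\log(Q/2)$.

LEMMA 5.1 (**Color Lemma**). *The colors can be chosen so that for every $U\subseteq V$,*
$$\sum_{B\text{ poor}}|U\cap B|\le P\,|U|.$$

PROOF. Fix a set $U$ of size $t\ge1$, and a block $B$ of positive depth with $|U\cap B|\ge m$. If $B$ is not rich, the colors of $U\cap B$ lie in some set of $z=m/Q$ colors. There are at most $2^m$ such sets, so this has probability at most
$$2^mQ^{-|U\cap B|}\le(2/Q)^{|U\cap B|}.$$
These events are mutually independent. Indeed, blocks of equal depth are disjoint, and blocks of different depths use different colorings.

Fix a family of such blocks with $\sum|U\cap B|>Pt$. All of them are poor with probability at most $(2/Q)^{Pt}=|V|^{-3t}$. There are at most $|V|^t$ choices of $U$. At most $Jt$ blocks of positive depth meet $U$, so there are at most $2^{Jt}\le|V|^t$ choices of the family. The lemma fails with probability at most $\sum_{t\ge1}|V|^{-t}<1$. □

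From now on the colors are fixed as in this lemma.

### 5.3 Rich Blocks

The bound on rich blocks comes from the following structural theorem, which we prove in Section 6.

THEOREM 5.2 (**Main Structural Theorem**). *Let $Y\subseteq V(\Gamma)$ consist of $z$ vertices from each of $K$ distinct layers. Give $Y$ any directed metric that is at most $1$ on edges of $\Gamma$ and at least $L$ on far pairs. Then $c(Y)>D$.*

COROLLARY 5.3. *If $c(U)\le D$, then every block has fewer than $K$ rich children.*

PROOF. Suppose that a block of depth $j-1$ has $K$ rich children. In each of them choose $z$ points of $U$ with distinct colors $\chi_j$. The map $\psi$ is injective on the chosen points. By Lemma 4.3, their image with the metric $d/L^j$ satisfies the hypotheses of Theorem 5.2. Hence $c(U)>D$. □

### 5.4 Size Analysis

LEMMA 5.4. *If $c(U)\le D$, then $|U|\le2(K+1)^JN^{2P+1}m$.*

PROOF. By Lemma 5.1, at least half of the points of $U$ lie in at most $2P$ poor blocks. We encode each such point $v$. Follow the blocks containing $v$ in order of depth, and stop at the first small one. There is one, because blocks of depth $J$ are singletons.

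For a rich block, record its rank among the rich children of its parent. By Corollary 5.3 this has at most $K-1$ values. For any other block, record the symbol "poor" or "small". After padding to length $J$, there are at most $(K+1)^J$ such records.

Next, for each poor block and for the final small block, record which child of its parent it is. This has at most $N^{2P+1}$ possibilities. Finally, record the rank of $v$ among the fewer than $m$ points of $U$ in the small block. These data determine $v$. □

PROOF OF THEOREM 3.1. Let $\ell=\log n$ and $b=(Lk\ell^2)^{1/3}$. Since $Lk=O(D\log^2D)$, it suffices to show that $R(n,D)\le2^{O(b)}$. If $Lk>\ell$, then $b>\ell$ and this is trivial. Otherwise $b\le\ell$, and so
$$k\ \le\ k\ell/b\ \le\ b/L.$$
Choose
$$a=\lceil k\ell/b\rceil,\qquad q=16\lceil b/L\rceil,\qquad N=2^a,\qquad Q=2^q,\qquad J=\lceil\ell/a\rceil.$$
Then $k\le a\le q$ and $q\ge16k$, so (2) holds. Also $a\le\ell$, which gives $\ell\le\log|V|\le2\ell$. It follows that
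$$J\le\frac{2b}{k},\qquad P\le\frac{6\ell}{q-1}\le\frac{L\ell}{b},\qquad Pa\le\frac{2Lk\ell^2}{b^2}=2b.$$
Moreover $a\le q$ and $\log m=hq=O(b)$. By Lemma 5.4, every $U$ with $c(U)\le D$ has
$$\log|U|\le1+J(k+1)+(2P+1)a+hq=O(b).$$
Any $n$ points of $V$ give the required metric. □

**Remark:** The ratio of the largest to the smallest positive distance is at most $L^J\le2^{2b}$. So the construction does not rely on huge edge lengths.

We expect that this upper bound gives the right exponent, but we have not proved it.

CONJECTURE 1. *For every sufficiently large constant $D$, $R(n,D)=2^{(\log n)^{2/3-o(1)}}$.*

## 6. PROOF OF THE MAIN STRUCTURAL THEOREM

In an undirected expander most pairs are far apart, yet they stay connected after a small fraction of the edges is cut [18, 19]. An acyclic graph needs more care, because a few deletions may destroy all long paths. To prevent this, we spread weight evenly over all dyadic distances between layers. This idea comes from the depth-robust graphs of Erdős, Graham and Szemerédi [12]. Multiscale instances of this kind also appear in work on maximum acyclic subgraph [15].

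Define a distribution $\nu$ on pairs $i<i'$ in $[K]$ as follows. Choose $t\in\{0,\dots,k-1\}$ uniformly. Split $[K]$ into $2^t$ equal intervals and choose one of them uniformly. Then choose $i$ from its left half and $i'$ from its right half, uniformly and independently. We use one property of $\nu$, Lemma 6.1 below.

PROOF OF THEOREM 5.2. Let $Y_1,\dots,Y_K$ be the parts of $Y$ in layer order. Give each edge from $Y_i$ to $Y_{i'}$ the weight $\nu(i,i')/(Q^3z)$. For $A\subseteq Y_i$ and $B\subseteq Y_{i'}$, inequality (3) reads
$$\Big|\frac{e(A,B)}{Q^3z}-\frac{|A||B|}{z^2}\Big|\le\frac2Q\cdot\frac{\sqrt{|A||B|}}{z}.\tag{4}$$
In particular, the total weight is at most 2.

Suppose that $c(Y)\le D$, and apply Lemma 2.4 with $\theta=1/64$. The expected weight of the separated edges is at most $1/32$. By (1), the expected number of far pairs that are not separated is at most
$$(Kz)^2e^{-L/(64D)}\le \frac{z^2}{1024K}.$$
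By Markov's inequality, there is a cut with both of the following properties.

(i) The separated edges have weight at most $1/16$.

(ii) Fewer than $z^2/(256K)$ far pairs of $Y$ are not separated.

Fix this cut. Say that an edge inside $Y$ *survives* if it is not separated. We use (i) to contradict (ii).

**Step 1: many vertices start long branching paths.** Let $\kappa=Q^3/(16K)$. Put $S_0=Y$, and let $S_{t+1}$ be the set of vertices of $Y$ with at least $\kappa$ surviving edges into $S_t$. By induction, $S_0\supseteq S_1\supseteq\cdots$. Let $\phi(v)$ be the largest $t\le h$ with $v\in S_t$. We claim that $|S_h|\ge z/4$.

Call an edge $u\to v$ *flat* if $\phi(u)\le\phi(v)$. Apply Lemma 6.1 to the distributions of $\phi$ on $Y_1,\dots,Y_K$, and apply (4) to the level sets of $\phi$. By Cauchy–Schwarz, the errors in (4) sum to at most $2(h+1)/Q$ for each pair of layers. So the flat edges have total weight at least
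$$\frac14-\frac{2(h+1)}Q.$$

Every flat edge belongs to one of three classes.

- *Separated edges.* They have weight at most $1/16$, by (i).
- *Surviving flat edges $u\to v$ with $\phi(u)<h$.* Here $v\in S_{\phi(u)}$ and $u\notin S_{\phi(u)+1}$, so each $u$ has fewer than $\kappa$ of them. Their weight is at most $Kz\kappa/(Q^3z)=1/16$.
- *Edges with both ends in $S_h$.* By (4), their weight is at most $(|S_h|/z)^2+2/Q$.

Since $K\ge h+1$, condition (2) gives $2(h+2)/Q\le1/16$. Comparing the bounds yields $(|S_h|/z)^2\ge1/16$, as claimed.

**Step 2: each such vertex reaches many others.** Fix $u\in S_h$ and put $A_0=\{u\}$. For $t<h$, let $A_{t+1}$ be the set of vertices of $S_{h-t-1}$ that receive a surviving edge from $A_t$. Since $A_t\subseteq S_{h-t}$, at least $\kappa|A_t|$ edges go from $A_t$ to $A_{t+1}$. Summing (3) over pairs of layers and applying Cauchy–Schwarz gives
$$\kappa|A_t|\le\frac{Q^4|A_t||A_{t+1}|}{m}+2KQ^2\sqrt{|A_t||A_{t+1}|}.$$
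One of the two terms on the right is at least $\kappa|A_t|/2$. Therefore
$$|A_{t+1}|\ge\frac z{32K}\qquad\text{or}\qquad|A_{t+1}|\ge\Big(\frac Q{64K^2}\Big)^2|A_t|\ge Q|A_t|,$$
where the last inequality uses (2). If the second alternative always holds, then $|A_h|\ge Q^h\ge z$. So in every case, $u$ reaches at least $z/(32K)$ vertices along surviving edges. By transitivity, the cut separates $u$ from none of them.

**Step 3: many of these pairs are far.** Out-degrees in $\Gamma$ are at most $NQ^4\le Q^5$. The number of vertices within $L$ edges of $u$ is therefore at most
$$2Q^{5L}=\frac{2z}Q\le\frac z{64K}.$$
Each $u\in S_h$ is thus the first vertex of at least $z/(64K)$ far pairs that are not separated. By Step 1 there are at least $z^2/(256K)$ such pairs in total. This contradicts (ii). □

### 6.1 Labelings of the Layers

LEMMA 6.1. *Let $\pi_1,\dots,\pi_K$ be distributions on $\{0,\dots,h\}$. Choose $(i,i')$ from $\nu$, and then choose $x$ from $\pi_i$ and $x'$ from $\pi_{i'}$ independently. Then $\Pr[x\le x']\ge1/4$.*

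PROOF. For a dyadic interval $I$, let $\pi_I$ be the average of the $\pi_i$ over $i\in I$. Let $I_0$ and $I_1$ be the halves of $I$, and let $\tau_I$ be the total variation distance between $\pi_{I_0}$ and $\pi_{I_1}$.

Condition on $I$ being the interval chosen in the definition of $\nu$. Then $x$ and $x'$ are independent, with laws $\pi_{I_0}$ and $\pi_{I_1}$. Two independent samples from one law satisfy $x\le x'$ with probability at least $1/2$. Hence $\Pr[x\le x'\mid I]\ge1/2-\tau_I$.

Let $H$ denote entropy in nats. Both $\pi_{I_0}$ and $\pi_{I_1}$ are at total variation distance $\tau_I/2$ from $\pi_I$. Pinsker's inequality gives
$$H(\pi_I)-\frac{H(\pi_{I_0})+H(\pi_{I_1})}2=\frac{\mathrm{KL}(\pi_{I_0}\|\pi_I)+\mathrm{KL}(\pi_{I_1}\|\pi_I)}2\ge\frac{\tau_I^2}2.$$
Average over the intervals of each size, and sum over the $k$ sizes. The left side telescopes to at most $\ln(h+1)$. Thus $\mathbb E[\tau_I^2]\le2\ln(h+1)/k\le1/16$, and so $\mathbb E[\tau_I]\le1/4$. □

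## 7. FINDING A LARGE SUBSET

We now turn to an arbitrary directed metric.

THEOREM 7.1. *There is an absolute constant $D_0$ such that every $n$-point directed metric has a subset of $2^{\Omega(\sqrt{\log n})}$ points that embeds into a directed ultrametric with distortion at most $D_0$.*

The recursion follows the pattern of Erdős and Hajnal [13]. Its main step shows that if obstructions to embedding are common, they can themselves be used to build a subset that embeds.

Take $V'$ and the scales from Lemma 2.6. Call $U\subseteq V'$ *good* if the following holds for every scale $\Delta$: whenever $u_0,\dots,u_r\in U$ satisfy $d(u_{i-1},u_i)\le\Delta$ for all $i$, we have $d(u_0,u_r)\le3\Delta$.

A good set has constant distortion. To see this, let $\beta(u,v)$ be the minimum, over sequences from $u$ to $v$ in $U$, of the longest step. This is a directed ultrametric. Rounding $\beta(u,v)$ up to a scale shows that $\beta\le d\le3\cdot2^p\beta$. We take $D_0=3\cdot2^p$.

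Call a pair of points *clean* if neither of its two distances lies in $(3\Delta,6\Delta]$ for any scale $\Delta$. If all pairs in $U$ are clean, the triangle inequality makes the relation $d\le3\Delta$ transitive on $U$. So $U$ is good.

LEMMA 7.2. *Let $W\subseteq V'$ and $4\le t\le|W|$. If $W$ has no good subset of size $t$, then it has disjoint subsets $A$ and $B$, each of size at least $|W|/t^4$, such that every pair in $A\times B$ is clean.*

PROOF. Suppose that $x,y\in W$ satisfy $\Delta<d(x,y)\le2\Delta$ for a scale $\Delta$. This scale is unique. Define
$$A_{xy}=\{u\in W:\ d(x,u)\le\Delta,\ d(u,y)\le\Delta\},$$
$$B_{xy}=\{v\in W:\ d(y,v)\le2\Delta<d(x,v)\}.$$
These sets are disjoint. For $u\in A_{xy}$ and $v\in B_{xy}$,
$$\Delta<d(x,v)-d(x,u)\le d(u,v)\le d(u,y)+d(y,v)\le3\Delta.$$
So $M(u,v)>\Delta$, and Lemma 2.6 forces $M(u,v)>6\Delta$. It follows that $d(v,u)=M(u,v)$. This value avoids every forbidden interval, again by Lemma 2.6. So does $d(u,v)$, because consecutive scales differ by a factor above 6. The pair is therefore clean.

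It remains to find $x,y$ for which both sets are large. Take any $t$-subset of $W$. It is not good, so for some scale $\Delta$ it contains a sequence $u_0,\dots,u_r$ with steps at most $\Delta$ and $d(u_0,u_r)>2\Delta$. Choose such a sequence with $r$ minimum. Its points are distinct and $r\ge3$. Minimality also gives $d(u_0,u_2)>\Delta$ and $d(u_2,u_r)\le2\Delta$. With $x=u_0$ and $y=u_2$, we thus have $u_1\in A_{xy}$ and $u_r\in B_{xy}$.

Every $t$-subset contains such a quadruple of distinct points. By double counting,
$$\sum_{x,y}|A_{xy}||B_{xy}|\ge\binom{|W|}4\Big/\binom t4\ge\frac{|W|^4}{t^4}.$$
Some pair $x,y$ has $|A_{xy}||B_{xy}|\ge|W|^2/t^4$. Neither factor exceeds $|W|$, so both are at least $|W|/t^4$. □

PROOF OF THEOREM 7.1. Let $j=\lfloor\frac12\sqrt{\log|V'|}\rfloor$ and $t=2^j$. We show that $V'$ has a good subset of size $t$. Sets of at most two points are good, so we may assume $j\ge2$.

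Suppose that there is no good subset of size $t$. We claim that every $W\subseteq V'$ with $|W|\ge t^{4i}$ contains $2^i$ points whose pairs are all clean. This is trivial for $i=0$. For $i\ge1$, apply Lemma 7.2, apply induction to $A$ and to $B$, and take the union.

Since $|V'|\ge t^{4j}$, the claim with $i=j$ gives a good set of size $t$, a contradiction. Finally, $|V'|\ge n^{1/(2p)}$ gives $j=\Omega(\sqrt{\log n})$ as $n$ grows. □

## 8. EXTENSION TO POLYNOMIAL DISTORTION

Theorem 3.1 gives nothing once $D\ge\log n$. In that range we show that a polynomial loss in size is still unavoidable, even for small polynomial distortion. The construction follows Chuzhoy and Khanna [11] in combining random labels with lines in convexly independent directions (see also [5, 16]). We adapt it so that the gap survives on every large subset.

THEOREM 8.1. *For all $n\ge2$ and $D\ge1$, $R(n,D)=O\big(D^{11/4}n^{3/4}\log^{7/2}n\big)$.*

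PROOF. The parameters of this proof are independent of the earlier ones. Put
$$\Lambda=\ln(16n),\qquad L=\lceil24D\Lambda\rceil,\qquad s=\lceil48L\Lambda\rceil,\qquad T=\lceil(n/s^3)^{1/4}\rceil.$$
It suffices to prove the bound $O(L^2s^{3/4}n^{3/4})$. This is trivial if $s^3>n$, so assume $s^3\le n$.

**The metric.** Call the elements of $[T]\times[sT]\times[s^2T]$ *cells*, and place $T$ points in each cell. The number of points is $n'=s^3T^4$, which lies between $n$ and $16n$. For $j\in[s]$, a *$j$-line* is a maximal set of cells that differ by integer multiples of $(1,j,j^2)$. We order its cells by their first coordinate. There are at most $4s^3T^2$ lines for each $j$.

For each $j$, give each cell a uniform value in $\{0,\dots,L-1\}$ and each point a uniform bit, all independently. Let $f_j(u)$ be the value of the cell of $u$ plus the bit of $u$. We add two kinds of edges.

- A *unit edge* of length 1 joins every ordered pair of distinct points in the same cell.
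- A *$j$-edge* of length $1/n'^2$ goes from $u$ to $v$ if $f_j(u)=f_j(v)$ and the cell of $v$ comes after the cell of $u$ on a $j$-line.

Let $d$ be the shortest path distance, truncated at $L$.

Consider the function $y-2jx+j^2\tau$ on cells $(\tau,x,y)$. Along an $i$-edge it increases by a positive multiple of $(i-j)^2$. So a path between two points on the same $j$-line uses only $j$-edges and unit edges. The former preserve $f_j$, and the latter raise it by at most 1. Hence
$$d(u,v)=L\quad\text{if $u,v$ lie on one $j$-line, } f_j(u)=0\text{ and }f_j(v)=L.\tag{5}$$

**Choosing the labels.** A *ladder* is a sequence of $L$ unit edges, in distinct cells and in order along some $j$-line, whose $i$th edge goes from $f_j=i-1$ to $f_j=i$. Let $t=64L^2s^3T^2$. We claim that with positive probability, every set $F$ of $t$ unit edges in distinct cells contains a ladder.

Fix $F$ and a $j$-line carrying $r$ of its edges. Scan these edges in order and build a ladder greedily. Each edge has the labels currently needed with probability $1/(4L)$. Let $Z$ be binomial with parameters $r$ and $1/(4L)$. The scan fails with probability
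$$\Pr[Z<L]\le2^L\,\mathbb E[2^{-Z}]\le e^{L-r/(8L)}.$$
All lines in all directions are independent. So $F$ has no ladder with probability at most
$$\exp\Big(s\Big(4Ls^3T^2-\frac t{8L}\Big)\Big)=\exp\Big(-\frac{st}{16L}\Big)\le e^{-3\Lambda t}.$$
There are at most $n'^{2t}\le e^{2\Lambda t}$ sets $F$, which proves the claim. Fix such labels.

**Large subsets.** Let $|U|\ge s^3T^3+2tT$, and suppose that $c(U)\le D$. At least $2t$ cells contain two points of $U$. Choose a unit edge inside $U$ in each of $2t$ such cells, and apply Lemma 2.4 with $\theta=1/8$. Then:

- More than $t$ of the chosen edges are separated with probability at most $1/4$.
- Some $j$-edge inside $U$, for some $j$, is separated with probability at most $1/8$.
- Some pair of $U$ at distance $L$ is not separated with probability at most $n'^2e^{-3\Lambda}\le1/16$.

So there is a cut for which none of these events occurs. The chosen edges that it does not separate contain a ladder. Consecutive edges of the ladder are joined by $j$-edges inside $U$, and these are not separated either. By transitivity, the first point of the ladder is not separated from the last. By (5) these two points are at distance $L$, a contradiction.

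Every subset of distortion at most $D$ therefore has fewer than
$$s^3T^3+2tT=O(L^2s^{3/4}n^{3/4})$$
points. Restricting the metric to any $n$ points completes the proof. □
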